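# Decisive vertices and exceptional times for broadcasting in random recursive DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a random recursive $k$-DAG, every new vertex takes the majority color of $k$ random predecessors, each read with error probability $p$. We ask how fragile the majority vote among all vertices is. When the vote settles, recoloring vertex $t$ reverses its outcome with probability $t^{-\kappa+o(1)}$. The exponent $\kappa$ is explicit and changes form at $p=1/4$ for every odd $k\ge3$. If the vertices redraw their parents and mutations in continuous time, the times at which the vote behaves atypically have Hausdorff dimension $\max(1-\kappa,0)$, for all $0<p\le1/2$. For $k\ge7$, but not for $k=3,5$, there are mutation rates for which the proportion of red vertices converges to its unstable equilibrium at exceptional times.

## 1 Introduction

In a broadcasting problem, a bit spreads through a network with noise, and one asks what the network remembers of it. Addario-Berry, Devroye, Lugosi and Velona [1] studied this on random recursive trees. Their results on the majority vote were extended by Althaus, Hartung and Steiner [2] and by Kardas, Shneer and Wachtel [9]. Vertices with several parents were considered by Makur, Mossel and Polyanskiy [10] in layered graphs, and by Briend, Devroye and Lugosi [4] in random recursive DAGs.

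The analysis in [4] reduces the process to an urn and forgets the graph. We ask two questions that the urn cannot answer. Would the vote have ended differently if one vertex had been given the other color? And do the regimes found in [4] persist at all times if the network keeps changing?

Questions of the second kind originate in dynamical percolation (Häggström, Peres and Steif [7]). We use the second moment scheme of that theory, as in Schramm and Steif [16]. We also follow the disagreements between two copies of one network, an idea going back to Derrida and Pomeau [5]; see [12] for noisy formulas. Our supermartingales are in the spirit of Menshikov and Volkov [11].

After stating the model and the results, we treat one copy of the process in Section 2 and two copies in Section 3. Sections 4 and 5 answer the two questions. One calculation is left to the Appendix.

### 1.1 The model

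Fix an odd $k\ge3$ and $0<p\le1/2$. Colors are $+1$ (red) and $-1$ (blue). The roots $1,\dots,k$ have fixed colors $X_1,\dots,X_k$, with red in the majority.

Each vertex $n>k$ has an input $\omega_n$, consisting of parents $\pi_{n,1},\dots,\pi_{n,k}$ and signs $\xi_{n,1},\dots,\xi_{n,k}$. The parents are uniform on $\{1,\dots,n-1\}$, each sign is $-1$ with probability $p$, and all these variables are independent. Set
$$X_n=\operatorname{sgn}\sum_{i=1}^k\xi_{n,i}X_{\pi_{n,i}},\qquad S_n=\sum_{j\le n}X_j,\qquad m_n=\frac{S_n}{n}.$$
The proportion of red vertices is $R_n=(1+m_n)/2$.

A *tie* is an index $n\ge k$ with $S_n=0$. The vote *settles* if there are finitely many ties, and its *verdict* is then $V=\lim_n\operatorname{sgn}S_n$. A vertex $t>k$ is *decisive* if forcing $X_t=1$ and forcing $X_t=-1$, with all other inputs unchanged, lead to different verdicts. Let $I_t$ be the probability of this event.

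In the *dynamical* model, each vertex $n>k$ has an independent Poisson clock of rate one. When it rings, $\omega_n$ is replaced by an independent copy. This defines right-continuous stationary processes $\omega(s)$, $S_n(s)$ and $R_n(s)$ for $s\ge0$.

### 1.2 Related results and our contribution

Write
$$\alpha=\alpha_k=\frac{k}{2^{k-1}}\binom{k-1}{(k-1)/2},\qquad \rho=1-2p,\qquad \lambda=\rho\alpha,\qquad \nu=\lambda-\frac12 .$$
The sequence $\alpha_3=3/2$, $\alpha_5=15/8$, $\alpha_7=35/16,\dots$ is increasing. In this notation, [4] establishes three regimes.

1. If $\lambda>1$, then $R_n$ converges almost surely to one of two values different from $1/2$. The unstable equilibrium $1/2$ is excluded by a theorem of Pemantle [14].
2. If $1/2<\lambda\le1$, then $R_n\to1/2$, but the vote still beats random guessing.
3. If $\lambda\le1/2$, then $R_n\to1/2$ and a tie occurs almost surely.

In the third regime, the Markov property then gives infinitely many ties. In the first two, the vote settles almost surely (see Section 2). We therefore define the set of *exceptional times* by
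$$\mathcal E=\begin{cases}\{s\ge0:\text{ the vote does not settle in }\omega(s)\}&\text{if }\lambda>1/2,\\ \{s\ge0:\text{ the vote settles in }\omega(s)\}&\text{if }\lambda\le1/2.\end{cases}$$
With $\mu=\max(\alpha,2\lambda)$, put
$$\kappa=\frac{\mu|\nu|}{\mu-1}=\begin{cases}\lambda&\text{if }p\le1/4,\\[2pt] \dfrac{\alpha}{\alpha-1}\left|\lambda-\dfrac12\right|&\text{if }p\ge1/4.\end{cases}$$

> **Theorem 1.** If $\lambda>1/2$, then $I_t=t^{-\kappa+o(1)}$ as $t\to\infty$.

> **Theorem 2.** Almost surely, $\mathcal E$ has Hausdorff dimension $\max(1-\kappa,0)$, and it is empty if $\kappa>1$. The same conclusions hold for
>
> (i) the set of times $s$ with $R_n(s)\to1/2$, when $\lambda>1$;
>
> (ii) the set of times $s$ with $R_n(s)>1/2$ for all $n\ge k$, when $\lambda\le1/2$.

Solving $\kappa<1$ gives the following ranges.

| $k$ | thresholds of [4] | exceptional times exist for |
|---|---|---|
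| $3$ | $1/6$ and $1/3$ | $1/6<p<4/9$ |
| $5$ | $7/30$ and $11/30$ | $7/30<p<221/450$ |
| $\ge7$ | $\frac12-\frac1{2\alpha}$ and $\frac12-\frac1{4\alpha}$ | $\frac12-\frac3{4\alpha}+\frac1{2\alpha^2}<p\le\frac12$ |

The range meets the first regime exactly when $\alpha>2$, that is, when $k\ge7$. Pemantle's nonconvergence theorem can then fail at exceptional times. For $k=7$ it does so when $641/2450<p<19/70$.

The case $p=1/2$ is also of interest, since at each fixed time $S_n$ is then a simple random walk. Benjamini, Häggström, Peres and Steif [3] showed that this walk remains recurrent at all times if its steps are resampled. In the work closest to ours, Prigent and Roberts [15] took the steps to be partial products of resampled signs, and found times of transience of dimension $1/2$. Our walks lie between these two. They are recurrent at all times for $k=3,5$. For $k\ge7$ the exceptional dimension is $(\alpha-2)/(2\alpha-2)$, which increases from $3/38$ to $1/2$. Iterated majority on a regular tree has been studied dynamically by Jonasson and Steif [8]. We know of no earlier result on either of our questions for recursive DAGs.

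Here is an informal explanation of $\kappa$. While the colors are balanced, a change at vertex $t$ recolors about $(n/t)^\alpha$ of the first $n$ vertices. Each change has a direction, which it inherits from a parent with error probability $p$. The changed vertices thus imitate broadcasting on a recursive *tree*, whose threshold is $p=1/4$ by [1]. Their net effect on $S_n$ is about $(n/t)^{\mu/2}$, which reaches $\sqrt n$ at $n=t^{\mu/(\mu-1)}$. The vote stays atypical for that long with probability about $n^{-|\nu|}=t^{-\kappa}$.

## 2 Different regimes of the vote

Throughout, $\eta>0$ is a small fixed parameter. Constants may depend on $k$, $p$ and such parameters, except that the constant in an exponent $O(\eta)$ depends only on $k$ and $p$. A probability is *negligible* if it decays faster than every power of the large parameter at hand. The complementary event then holds *with overwhelming probability* (w.o.p.). The $\sigma$-field $\mathcal F_n$ is generated by the inputs up to vertex $n$.

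Given $\mathcal F_n$, the $k$ votes received by vertex $n+1$ are independent signs with mean $\rho m_n$. Differentiating a binomial tail, as in [4, Section 2], gives
$$\mathbb E[X_{n+1}\mid\mathcal F_n]=\phi(m_n),\qquad \phi(0)=0,\qquad \phi'(m)=\lambda(1-\rho^2m^2)^{(k-1)/2}.$$
So $\phi$ is odd, nondecreasing and $\lambda$-Lipschitz, and $\phi(m)=\lambda m+O(|m|^3)$. Also $\sup|\phi|<1$, because $p>0$.

Let $M_n=S_n-S_k-\sum_{j=k}^{n-1}\phi(m_j)$ and $u_n=\sqrt n\log n$. By the Azuma–Hoeffding inequality, the event
$$\mathcal G_t=\{|M_j|\le u_j\text{ for all }j\ge t\}$$
holds w.o.p. Put $\ell_n=Ku_n$, where the constant $K$ is large enough for Lemma 1 and (2.2) below.

**Lemma 1.** (a) *Let $\nu>0$ and let $t$ be large. On $\mathcal G_t$, if $|S_j|>\ell_j$ for some $j\ge t$, then there is no tie after $j$. If also $\lambda>1$, then $m_n\not\to0$.*

(b) *If $\nu\le0$ and $\delta>0$, then $|S_n|\le n^{1/2+\delta}$ w.o.p.*

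*Proof.* (a) Suppose $S_j>\ell_j$, and let $Y_i=S_i-M_i$, so that $Y_j\ge(K-1)u_j$. Whenever $i\ge t$ and $Y_i\ge(K-1)u_i$, we have $S_i\ge(K-2)u_i$, and hence
$$Y_{i+1}=Y_i+\phi(m_i)\ge(K-1)u_i+(\lambda-o(1))(K-2)\frac{u_i}{i}\ge(K-1)u_{i+1}.$$
The last step holds for large $K$ because $u_{i+1}-u_i\sim u_i/(2i)$. By induction, $S_i\ge\frac{K-2}{K-1}Y_i>0$ for all $i\ge j$.

If $\lambda>1$ and $m_n\to0$, then eventually $Y_{i+1}\ge(1+\lambda'/i)Y_i$ for some $\lambda'>1$. This contradicts $Y_i=O(i)$.

(b) W.o.p., $|M_j|\le\sqrt j\log n$ for all $j\le n$. Then $|S_j|\le k+\sqrt j\log n+\frac12\sum_{i<j}|S_i|/i$, and induction gives $|S_j|\le Cj^{(1+\delta)/2}\log n$. ∎

The next lemma, proved in the Appendix, will be applied to three different walks.

**Lemma 2.** *Let $\gamma\ge0$, $\gamma\ne1/2$ and $\eta>0$. There are $a,\theta,r_0>0$ and a function $F(r,x)\ge0$ such that*
$$\mathbb EF(r+1,x+\zeta)\le F(r,x)$$
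*for all $r\ge r_0$ and all random signs $\zeta$ with $|\mathbb E\zeta-\gamma x/r|\le\theta(|x|+\sqrt r)/r$, in the following ranges.*

(a) *If $\gamma>1/2$: for all $x$. Here $F(r,x)\asymp r^{\gamma-\eta}/(\sqrt r+|x|)$.*

(b) *If $\gamma<1/2$: for $x\ge-a\sqrt r$. In this range $c\,r^{1/2-\gamma-\eta}\le F(r,x)\le C(\sqrt r+|x|)$.*

We now define an event $\mathcal U_n$ which says that the vote looks exceptional up to time $n$.

- If $\nu>0$, it is the event that $|S_j|\le2\ell_j$ for all $j\in[n^\eta,n]$.
- If $\nu\le0$, it is the event that one of the sequences $(S_j)$ and $(-S_j)$ is at least $-\sqrt j/\log j$ for all $j\in[n^\eta,n]$.

**Lemma 3.** *For large $n$, $\mathbb P\{\mathcal U_n\}\le n^{-|\nu|+O(\eta)}$.*

*Proof.* We may assume $\nu\neq0$. Take $F$ from Lemma 2 with $\gamma=\lambda$. When $\nu<0$, treat $S$ and $-S$ separately. Run $F(j,S_j)$ from $j=\lceil n^\eta\rceil$, and stop when the condition in $\mathcal U_n$ fails or $|S_j|>j^{2/3}$. Since $\phi(m)=\lambda m+O(|m|^3)$, this is a nonnegative supermartingale. It starts below $n^{O(\eta)}$, and it ends above $n^{|\nu|-O(\eta)}$ if it has not been stopped by time $n$.

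On $\mathcal U_n$, the second stopping rule cannot apply if $\nu>0$. By Lemma 1(b), it applies with negligible probability if $\nu<0$. Markov's inequality concludes the proof. ∎

By Lemmas 1 and 3, the vote settles almost surely when $\nu>0$. Our lower bounds need a change of measure that makes the exceptional behavior typical.

**Lemma 4.** *Let $0<\delta<1/6$. There are a stopping time $\tau$ for $(S_n)$ and weights $w_j=w_j(S_j)$ such that the factors in*
$$L_n=\prod_{j=k}^{n-1}\bigl(1+w_j(X_{j+1}-\phi(m_j))\bigr)$$
*are nonnegative, and $H_n=L_n\mathbf 1\{\tau>n\}$ has these properties:*

(i) $1/2\le\mathbb EH_n\le1$;

(ii) *if $\tau>n$, then $|m_n|+|w_n|\le Cn^{-1/2+\delta}$ and $H_n\le Cn^{|\nu|+\delta}$;*

(iii) *every path with $\tau=\infty$ has infinitely many ties if $\nu>0$, and none if $\nu\le0$.*

The martingale $L_n$ is the density on $\mathcal F_n$ of a probability measure $\mathbb P^*$. For (i), it suffices to show that $\mathbb P^*\{\tau=\infty\}\ge1/2$. The two constructions below are discrete forms of classical Doob transforms.

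### 2.1 Proof of Lemma 4 for low and intermediate rates ($\nu>0$)

Let $\phi^*(m)$ be $(1-\lambda)m$ truncated to $[-1/2,1/2]$, and take
$$w_j=\frac{\phi^*(m_j)-\phi(m_j)}{1-\phi(m_j)^2}=O(|m_j|).$$
The $j$-th factor of $L_n$ equals $(1+X_{j+1}\phi^*(m_j))/(1+X_{j+1}\phi(m_j))$, so $S$ has drift $\phi^*(m_j)$ under $\mathbb P^*$. The logarithm of this factor is
$$-\nu(2m_jX_{j+1}-m_j^2)+O(|m_j|^3)=-\nu\left(\frac{S_{j+1}^2}{j+1}-\frac{S_j^2}{j}-\frac1{j+1}\right)+O\left(|m_j|^3+\frac{|m_j|}j\right).$$
Summing over $j$, we obtain
$$L_n\le Cn^\nu\quad\text{whenever }|S_j|\le\ell_j\text{ for all }k\le j\le n.\tag{2.1}$$

Let $\beta=\max(1-\lambda,0)<1/2$. From $\mathbb E^*S_{j+1}^2\le(1+2\beta/j)\mathbb E^*S_j^2+1$ we get $\mathbb E^*S_j^2\le Cj$. The drift is $O(|S_j|/j)$, so the inequalities of Gronwall and Doob give $\mathbb E^*\max_{n\le j\le2n}S_j^2\le Cn$. Apply Markov's inequality and sum over $n=k2^i$. For large $K$, this gives
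$$\mathbb P^*\{|S_j|\le\ell_j\text{ for all }j\ge k\}\ge1-C/K^2\ge3/4.\tag{2.2}$$

Next we show that
$$\lim_{Q\to\infty}\ \sup_{n\ge k}\ \mathbb P^*\{\text{no tie in }[n,Qn]\}=0.\tag{2.3}$$
Let $x=\varepsilon\sqrt{Qn}$ with $\varepsilon$ small. The process $|S_j|\prod_{i=n}^{j-1}(1+\beta/i)^{-1}$, stopped at the first tie from $n$ on, is a nonnegative supermartingale. Hence the probability that $|S_j|$ reaches $x$ in $[n,Qn]$ without a tie is at most $CQ^{\beta-1/2}/\varepsilon$.

On the other hand, $S_j^2$ has drift at least $1/2$ while $j\ge Qn/2$ and $|S_j|<x$. By optional stopping, $|S_j|$ stays below $x$ throughout $[Qn/2,Qn]$ with probability at most $C(\varepsilon^2+1/Q)$. Letting $Q\to\infty$ and then $\varepsilon\to0$ proves (2.3).

Choose $n_1<n_2<\cdots$ such that $[n_i,n_{i+1}]$ contains no tie with $\mathbb P^*$-probability at most $2^{-i-2}$. Let $\tau$ be the first $j$ at which $|S_j|>\ell_j$ or one of these intervals ends without a tie. Then (i)–(iii) hold. ∎

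### 2.2 Proof of Lemma 4 for extreme rates ($\nu\le0$)

Take $w_j=1/(S_j+\phi(m_j))$ if $S_j>0$, and $w_j=0$ otherwise. Then $L_n$ vanishes from the first tie on, so there is no tie $\mathbb P^*$-almost surely. Before the first tie,
$$L_n=\frac{S_n}{S_k}\prod_{j=k}^{n-1}\left(1+\frac{\phi(m_j)}{S_j}\right)^{-1}\le n.$$
By Lemma 1(b), $\sum_n\mathbb P^*\{S_n>n^{1/2+\delta}\}<\infty$. So there is a constant $K_1$ such that, with $\mathbb P^*$-probability at least $3/4$, $S_j\le K_1j^{1/2+\delta}$ for all $j$. As long as this upper bound holds, $L_n\le CS_nn^{-\lambda}$, because $\phi(m_j)/S_j=\lambda/j+O(m_j^2/j)$.

Stop at the first $j\in[n,2n]$ with $S_j\le j^{1/2-\delta}$. By Lemma 3, the $\mathbb P^*$-probability that such a $j$ exists and the upper bound holds until then is at most
$$Cn^{1/2-\delta-\lambda}\,\mathbb P\{\text{no tie up to }n\}\le n^{-\delta+o(1)}.$$
This is summable over powers of two. Let $\tau$ be the first $j\ge k$ with $S_j\notin[j^{1/2-\delta}/K_2,\,K_1j^{1/2+\delta}]$. By the Borel–Cantelli lemma, $\mathbb P^*\{\tau=\infty\}\ge1/2$ for large $K_2$. Properties (ii) and (iii) follow from the definition of $\tau$. ∎

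## 3 Evolution of the proportion of disagreements

Fix a set $J$ of non-root vertices, and obtain $\omega'$ from $\omega$ by resampling the inputs in $J$. Primes refer to this second copy, and $\mathcal F_j$ now includes both copies. Set
$$D_j=\#\{i\le j:X_i\ne X_i'\},\qquad d_j=\frac{D_j}j,\qquad Z_j=\frac{S_j-S_j'}2 .$$
At each step, either $D$ and $Z$ both stay put, or $D$ increases by one and $Z$ moves by $\pm1$. Let $\Psi_j$ be the conditional probability of a move given $\mathcal F_j$, and let $v_j=\sum_{i=k}^{j-1}\Psi_i$. The drift of $Z$ is
$$b_j=\tfrac12\bigl(\phi(m_j)-\phi(m_j')\bigr).$$

If $j+1\in J$, the two new colors are conditionally independent, so
$$\Psi_j=\tfrac12\bigl(1-\phi(m_j)\phi(m_j')\bigr)\ge c.\tag{3.1}$$

If $j+1\notin J$, the new vertex receives $k$ independent pairs of votes. For $y=\pm1$, a pair equals $(y,y)$ with probability $(1-d_j)/2+y\rho(m_j+m_j')/4$, and $(y,-y)$ with probability $d_j/2+y\rho(m_j-m_j')/4$. Let $\psi(d_j)$ be the value of $\Psi_j$ when $m_j=m_j'=0$. Then
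$$\Psi_j\le\alpha d_j+k^2d_j^2,\qquad \Psi_j=\psi(d_j)+O\bigl(d_j(|m_j|+|m_j'|)\bigr).\tag{3.2}$$
For the first bound, a single discordant pair matters only if the other $k-1$ votes are tied, which has probability at most $\alpha/k$. For the second, view $\Psi_j$ as a polynomial in $A=m_j+m_j'$, $B=m_j-m_j'$ and $d=d_j$. It is even in $B$ and vanishes when $B=d=0$. So each monomial of $\Psi_j-\psi(d)$ is divisible by $Ad$ or by $B^2$, and $|B|\le2d$.

The same count of ties gives $\psi'(0)=\alpha$. The Fourier expansion of majority [13, Chapter 2] gives
$$1-2\psi(d)=\sum_{i=1}^kW_i(1-2d)^i,\qquad W_i\ge0,\quad\sum_iW_i=1.\tag{3.3}$$
Since $\sum_i iW_i=\alpha>1$, we have $W_1<1$. Hence $\chi(d)=\psi(d)-d$ is positive on $(0,1/2)$ and has simple zeros at both ends, with $\chi'(0)=\alpha-1$ and $\chi'(1/2)=W_1-1$.

Freedman's inequality [6] bounds by $2\exp(-x^2/(2v+4x))$ the probability that a martingale with increments bounded by $2$ has moved by at least $x$ while its predictable quadratic variation is at most $v$. A union bound over integers $v$ and $j$ shows that w.o.p., for all $j\le t^4$,
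$$|D_j-v_j|,\ \ \Bigl|Z_j-\sum_{i<j}b_i\Bigr|\ \le\ \sqrt{v_j}\log t+\log^2t.\tag{3.4}$$

The relevant time scales are
$$T=t^{\alpha/(\alpha-1)},\qquad N=t^{\mu/(\mu-1)},\qquad T_-=\lfloor Tt^{-10\eta}\rfloor,\qquad N_-=\lfloor Nt^{-10\eta}\rfloor.$$
They satisfy $N\le T\le t^3$ and $N^{|\nu|}=t^\kappa$. Also $(j/t)^\alpha=j(j/T)^{\alpha-1}$ and $(j/t)^\mu=j(j/N)^{\mu-1}$. The estimates below are uniform in $J$.

**Lemma 5.** *Suppose that $J\subset[t,\infty)$ and $|J\cap[1,j]|\le t^\eta j/t$ for all $j\le t^3$. Then w.o.p., for $t\le j\le T_-$,*
$$D_j\le t^{2\eta}(j/t)^\alpha\le t^{-\eta}j,\qquad |Z_j|\le t^{2\eta}(j/t)^{\mu/2}.$$
*In particular, w.o.p. $|S_j-S_j'|\le\sqrt j/\log j$ for all $k\le j\le N_-$.*

*Proof.* Assume (3.4). Put $e=\eta/4$, so that $(j/t)^e\le t^{\eta/2}$, and let
$$\bar D_j=t^{3\eta/2}(j/t)^{\alpha+e},\qquad \bar Z_j=t^{3\eta/2}(j/t)^{\mu/2+e}.$$
The copies agree before $t$. Suppose that $D_i\le\bar D_i$ and $|Z_i|\le\bar Z_i$ for $t\le i<j$. Then $d_i\le t^{-\eta}$ for these $i$, and (3.2) gives
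$$v_j\le t^\eta\frac jt+(\alpha+o(1))\sum_{i=t}^{j-1}\frac{\bar D_i}i\le\left(\frac\alpha{\alpha+e}+o(1)\right)\bar D_j.$$
By (3.4), $D_j\le\bar D_j$. Since $|b_i|\le\lambda|Z_i|/i$, we also get
$$|Z_j|\le\lambda\sum_{i=t}^{j-1}\frac{\bar Z_i}i+2\sqrt{\bar D_j}\log t\le\left(\frac\lambda{\mu/2+e}+o(1)\right)\bar Z_j\le\bar Z_j.$$
This completes the induction. For $j\le N_-$, the bound on $|Z_j|$ is at most $t^{-\eta/2}\sqrt j$, because $\mu-1\ge1/2$. ∎

Write $\operatorname{Cov}_j$ for the conditional covariance of $X_{j+1}$ and $X_{j+1}'$ given $\mathcal F_j$.

**Lemma 6.** *Suppose that $|J\cap[1,2t]|\ge t^\eta/2$. There is $c_\eta>0$ such that w.o.p. the following holds. For every $j\in[2t,t^4]$ such that $|m_i|+|m_i'|\le i^{-1/3}$ for all $i\in[2t,j]$,*
$$D_j\ge c\min\bigl(j,\,t^\eta(j/t)^\alpha\bigr),\qquad\text{and}\qquad|\operatorname{Cov}_j|\le j^{-c_\eta}\ \text{ if }j\ge T.$$

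*Proof.* Assume (3.4), consider only such $j$, and put $y_j=v_j/j$. By (3.1), $v_{2t}\ge ct^\eta$, so $d_j=y_j(1+O(t^{-\eta/3}))$.

Suppose that $y_j\le y^*:=1/2-t^{-\eta/6}$. Whether or not $j+1\in J$, we have $\Psi_j\ge\psi(y_j)-O(y_jt^{-\eta/3})$, by (3.1), (3.2) and $\psi(y_j)\le1/2$. Since $\chi(y_j)\ge cy_jt^{-\eta/6}$,
$$y_{j+1}-y_j=\frac{\Psi_j-y_j}{j+1}\ge\bigl(1-O(t^{-\eta/6})\bigr)\frac{\chi(y_j)}j.$$
On $(0,1/2)$, define
$$G(y)=\int_{1/4}^y\frac{dx}{\chi(x)}=\frac{\log y}{\alpha-1}-\frac{\log(1/2-y)}{1-W_1}+O(1).$$
As $G$ is increasing and $\chi$ is Lipschitz, $G(y_{j+1})-G(y_j)\ge(1-O(t^{-\eta/6}))/j$. Therefore, until $y_j$ first exceeds $y^*$,
$$G(y_j)\ge G(y_{2t})+\log\frac jt-O(1)\ge\log\frac jT+\frac{\eta\log t}{\alpha-1}-O(1).$$
Afterwards $y_j\ge y^*-1/t$, because the sequence increases below $y^*$ and its steps are at most $1/t$. These two facts give the bound on $D_j$. They also give $d_j\ge1/2-t^{-c}$ for $j\ge T$.

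The pair $(X,-X')$ follows the same rules, with the roots of the second copy negated. This only adds $k$ to the error in (3.4). The argument thus applies to that pair too, and yields $1-d_j\ge1/2-t^{-c}$ for $j\ge T$.

Finally, $\operatorname{Cov}_j=0$ if $j+1\in J$. Otherwise, (3.2) and (3.3) give
$$\operatorname{Cov}_j=1-2\Psi_j-\phi(m_j)\phi(m_j')=O\bigl(|1-2d_j|+j^{-1/3}\bigr).\qquad∎$$

Call $J$ a *burst at $t$* if $J\subset[t,2t]$ and $|J|=\lfloor t^\eta\rfloor$. Both lemmas apply to a burst. Let $\mathcal B_n$ be the event that $|S_j|\le\ell_j$ and $|S_j'|\le\ell_j$ for all $k\le j\le n$. We extend $\mathbb P^*$ to the pair by using the density $L_n$ of the first copy.

**Proposition 1.** *Let $\nu>0$ and let $J$ be a burst at $t$. For large $t$ and all $n\le t^4$,*
$$\mathbb P^*\{\mathcal B_n\}\le t^{\kappa+O(\eta)}n^{-\nu}.$$

*Proof.* By (2.1), the event that $\mathcal B_n$ occurs and a conclusion of Lemma 5 or 6 fails by time $n$ is negligible under $\mathbb P^*$ as well. We stop each supermartingale below at the first $j$ at which $\mathcal B_j$ or one of these conclusions fails.

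*Times $n\le\lceil T\rceil$.* If $p\ge1/4$, then $T^\nu=t^\kappa$ and the bound is trivial. So let $p<1/4$, in which case $\rho>1/2$ and $\kappa=\lambda$. The bound is again trivial for $n\le2t$. Since $\mathcal B_n$ decreases with $n$ and $T/T_-=t^{O(\eta)}$, we may assume $2t\le n\le T_-$.

For $j\ge2t$ before the stopping time, we have $D_j\ge ct^\eta$ and $d_j\le t^{-\eta}$. Moreover $\Psi_j=(1+o(1))\alpha d_j$ and $b_j=(1+o(1))\lambda Z_j/j$. Passing to $\mathbb P^*$ multiplies one-step probabilities by $1+O(|m_j|)$. Hence, given that $Z$ moves, its step has $\mathbb P^*$-mean
$$\frac{b_j}{\Psi_j}+O(|m_j|)=(\rho+o(1))\frac{Z_j}{D_j}+o\bigl(D_j^{-1/2}\bigr).$$
Here we used $|m_j|\sqrt{D_j}\le K\sqrt{d_j}\log j=o(1)$.

By Lemma 2 with $\gamma=\rho$, the stopped process $F(D_j,Z_j)$ is a $\mathbb P^*$-supermartingale. Its value at time $2t$ is at most $t^{O(\eta)}$. If it has not been stopped by time $n$, then
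$$F(D_n,Z_n)\ge cD_n^{\rho-\eta}/\ell_n\ge t^{-O(\eta)}(n/t)^\lambda n^{-1/2}=t^{-\kappa-O(\eta)}n^\nu.$$
Markov's inequality gives the bound.

*Times $n>\lceil T\rceil$.* For $j\ge T$ before the stopping time, Lemma 6 gives
$$\mathbb E^*[X_{j+1}'\mid\mathcal F_j]=\phi(m_j')+w_j\operatorname{Cov}_j=(\lambda+o(1))m_j'+o(j^{-1/2}).$$
So Lemma 2 with $\gamma=\lambda$ applies to $F(j,S_j')$ from time $\lceil T\rceil$ on. Up to a negligible term,
$$\mathbb P^*\{\mathcal B_n\}\le C(T/n)^{\nu-\eta}(\log n)\,\mathbb P^*\{\mathcal B_{\lceil T\rceil}\},$$
and the first case completes the proof. ∎

## 4 Can one vertex change the verdict?

We prove Theorem 1, so $\nu>0$. Each color of vertex $t$ has conditional probability at least $c$, so both forced votes settle almost surely. Whether $t$ is decisive does not depend on $\omega_t$. By (3.1),
$$cI_t\le\mathbb P\{V\ne V'\}\le I_t\qquad\text{when }J=\{t\}.\tag{4.1}$$

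### 4.1 The upper bound

Take $J=\{t\}$ and $n=N_-$. W.o.p., both copies satisfy $\mathcal G_{n^\eta}$ and the conclusion of Lemma 5 holds. If $\mathcal U_n$ then fails, there is a $j\in[n^\eta,n]$ at which $S_j$ and $S_j'$ have the same sign and exceed $\ell_j$ in absolute value. In that case $V=V'$ by Lemma 1. Lemma 3 and (4.1) give $I_t\le t^{-\kappa+O(\eta)}$.

### 4.2 The lower bound

Let $J$ be a burst at $t$. By Proposition 1, there is an $n\le Nt^{O(\eta)}$ with $\mathbb P^*\{\mathcal B_n\}\le1/8$. Let $\sigma$ be the first tie of $S$ from $n$ on. By (2.3), there is a constant $Q$ with $\mathbb P^*\{\sigma>Qn\}\le1/8$. Consider the event
$$\mathcal D=\{\sigma\le Qn,\ \ |S_j|\le\ell_j\text{ for all }k\le j\le\sigma,\ \ |S_j'|>\ell_j\text{ for some }k\le j\le n\}.$$
It belongs to $\mathcal F_\sigma$, and $\mathbb P^*\{\mathcal D\}\ge1/2$ by (2.2). Since $L_\sigma\le Cn^\nu$ on $\mathcal D$, we have $\mathbb P\{\mathcal D\}\ge cn^{-\nu}$.

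On $\mathcal D$, the first $j$ with $|S_j'|>\ell_j$ is at least $t$, because the copies agree before $t$. By Lemma 1, $V'=\operatorname{sgn}S_j'$ outside a negligible event. By symmetry, $V$ is a fair sign given $\mathcal F_\sigma$. Thus $\mathbb P\{V\ne V'\}\ge t^{-\kappa-O(\eta)}$. Resampling the vertices of $J$ one at a time and using (4.1), we obtain
$$\sum_{j\in J}I_j\ge t^{-\kappa-O(\eta)}.\tag{4.2}$$

It remains to compare $I_j$ with $I_t$ for $j>t$. With probability $((t-1)/(j-1))^k$, none of $t+1,\dots,j$ chooses $t$ as a parent. Given this event, the other $j-1$ vertices up to $j$ form a copy of the process at time $j-1$. Later vertices treat $t$ exactly as they would treat a $j$-th vertex added to that copy. The conditional probability that $t$ is decisive is therefore $I_j$, and
$$I_t\ge\left(\frac{t-1}{j-1}\right)^kI_j.$$
The sum in (4.2) is thus at most $3^kt^\eta I_t$. Since $\eta$ is arbitrary, Theorem 1 follows. ∎

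## 5 Are there exceptional times?

We now prove Theorem 2.

### 5.1 The upper bound

By stationarity, it suffices to consider $s\in[0,1]$. Let $t$ be a power of two and let $n=N_-$. Let $\Pi\subset[0,1]$ consist of the multiples of $1/t$ and the ring times of the vertices below $t$, so that $\mathbb E|\Pi|\le2t+1$. Write $\underline s$ for the last point of $\Pi$ not exceeding $s$.

Given the clocks, $(\omega(\underline s),\omega(s))$ is a pair as in Section 3, with $J\subset[t,\infty)$ the set of vertices that ring in $(\underline s,s]$. By Chernoff's bound, w.o.p. all these sets satisfy the hypothesis of Lemma 5. As $s$ varies, the first $n$ coordinates of the pair change $O(n)$ times on average. Lemma 5 and the Borel–Cantelli lemma show that almost surely, for all large $t$,
$$|S_j(s)-S_j(\underline s)|\le\sqrt j/\log j\qquad\text{for all }s\in[0,1]\text{ and }k\le j\le n.\tag{5.1}$$
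Similarly, $M_j(s)$ changes at most $j$ times on average. So there is almost surely a finite $t_1$ such that $\mathcal G_{t_1}$ holds at all $s\in[0,1]$.

Let $s$ belong to one of the sets in Theorem 2. If $\nu>0$, Lemma 1 gives $|S_j(s)|\le\ell_j$ for all large $j$. If $\nu\le0$, the sign of $S_j(s)$ is eventually constant. In both cases, (5.1) implies that $\omega(\underline s)\in\mathcal U_n$ for all large $t$.

Call $[u,u+1/t]$ *marked* if $u\in\Pi$ and $\omega(u)\in\mathcal U_n$. We have shown that $s$ lies in a marked interval for every large $t$. By Lemma 3, the expected number of marked intervals is at most $t^{1-\kappa+O(\eta)}$.

Take $h\ge0$ with $h>1-\kappa$, and then $\eta$ small. The sum of the $h$-th powers of the lengths of all marked intervals, over all $t$, has finite expectation. Hence the dimension is at most $h$. If $\kappa>1$, we may take $h=0$. Then only finitely many intervals are marked, and the sets are empty.

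### 5.2 The lower bound

Let $H_n(s)$ and $\tau(s)$ be the variables of Lemma 4 evaluated at $\omega(s)$, and put $\Gamma_n(s)=\mathbb E[H_n(0)H_n(s)]$.

**Proposition 2.** *Let $\delta=\min(\eta,c_\eta/3)$. Then $\Gamma_n(s)\le Cs^{-\kappa-O(\eta)}$ for all $n$ and all $0<s\le1$.*

*Proof.* Let $J$ be the set of vertices that ring in $(0,s]$. It contains each non-root vertex independently with probability at least $s/2$. Let $t_0$ be the maximum of $\lceil s^{-1/(1-2\eta)}\rceil$ and a large constant. For $t\ge t_0$ we have $st\ge t^{2\eta}$. So $J$ contains a burst at $t$ w.o.p., uniformly in $s$. Put $T_0=\lceil t_0^{\alpha/(\alpha-1)}\rceil$.

First let $n\le T_0$. If $p\ge1/4$, Lemma 4 gives
$$\Gamma_n(s)\le CT_0^{|\nu|+\delta}\le Ct_0^{\kappa+3\eta}.$$
If $p<1/4$, then $\nu>0$. For a fixed set $J$,
$$\mathbb E[H_nH_n']=\mathbb E\Bigl[\mathbb E[H_n\mid\omega_j,\ j\notin J]^2\Bigr],$$
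and this can only increase when $J$ shrinks. We may therefore replace $J$ by a burst at $t_0$ that it contains. By (2.1) and Proposition 1, the expectation is at most
$$Cn^\nu\,\mathbb P^*\{\mathcal B_n\}\le Ct_0^{\kappa+O(\eta)}.$$
The event that there is no such burst contributes $O(1)$, because $H_n$ is bounded by a power of $t_0$.

Now let $n\ge T_0$. The definition of $H_n$ gives
$$\mathbb E[H_{n+1}H_{n+1}'\mid\mathcal F_n,J]\le H_nH_n'\,(1+w_nw_n'\operatorname{Cov}_n).$$
Apply Lemma 6 with $t=\lfloor n^{(\alpha-1)/\alpha}\rfloor\ge t_0$, for which $T\le n\le t^4$. By Lemma 4(ii), its condition on $|m_i|+|m_i'|$ holds whenever $H_nH_n'>0$. In that case $|w_nw_n'\operatorname{Cov}_n|\le Cn^{-1-c_\eta/3}$, outside an event whose probability is negligible in $n$. Consequently,
$$\Gamma_{n+1}(s)\le\bigl(1+Cn^{-1-c_\eta/3}\bigr)\Gamma_n(s)+Cn^{-2}.$$
Iterating gives $\Gamma_n(s)\le C(\Gamma_{T_0}(s)+1)$. ∎

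Suppose that $0<h<1-\kappa$, and take $\eta$ small. Consider the random measure $H_n(s)\,ds$ on $[0,1]$. Its expected mass is at least $1/2$. By Proposition 2, its expected $h$-energy
$$\int_0^1\!\!\int_0^1\frac{\Gamma_n(|s-u|)}{|s-u|^h}\,ds\,du$$
is bounded in $n$, and hence so is the second moment of its mass. By the inequalities of Paley–Zygmund and Markov, with probability at least $c$ the mass is at least $1/4$ and the energy is at most $C$. With probability at least $c$, this happens for infinitely many $n$.

On that event, a subsequential weak limit is a nonzero measure of finite $h$-energy. It is supported on $\bigcap_n\overline{\{s:\tau(s)>n\}}$, which therefore has dimension at least $h$ by Frostman's energy criterion. Taking closures adds only ring times, and these are countable. So $\{s\in[0,1]:\tau(s)=\infty\}$ has dimension at least $h$ with positive probability.

The process $\omega(s)$ is a product of independent mixing Markov chains, so it is ergodic under the unit time shift. Almost surely, then, the same event occurs in some interval $[i,i+1]$. By Lemma 4(ii) and (iii), every $s$ with $\tau(s)=\infty$ belongs to $\mathcal E$, and also to the set in part (i) or (ii) of Theorem 2 when that part applies. Letting $h\uparrow1-\kappa$ completes the proof of Theorem 2. ∎

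## 6 Concluding remarks

When $\kappa=1$, the exceptional set has dimension zero, but we have not determined whether it is empty. A natural first step would be to remove the $o(1)$ from Theorem 1.

Lemma 6 uses $\alpha>1$, so our proof does not cover trees, where disagreements spread much more slowly. One could also freeze the graph and resample only the mutations. We expect the same exponent for that dynamics, but have not proved it.

## 7 Appendix: proof of Lemma 2

Put $g=|\gamma-1/2|$, $z=x/\sqrt r$ and $F(r,x)=r^{g-\eta}f(z)$. We will choose $f>0$ such that
$$|f^{(i)}(z)|\le Cf(z)(1+|z|)^{-i},\qquad i=1,2,3.\tag{7.1}$$
The increment $\Delta=(x+\zeta)/\sqrt{r+1}-z$ equals $\zeta/\sqrt r-z/(2r)+O((1+|z|)r^{-3/2})$. Hence $|\Delta|\le C(1+|z|)/\sqrt r$, and
$$r\,\mathbb E\Delta=(\gamma-\tfrac12)z+O\bigl((\theta+r^{-1/2})(1+|z|)\bigr),\qquad r\,\mathbb E\Delta^2=1+O\bigl(r^{-1/2}(1+|z|)^2\bigr).$$
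Write $\mathcal Af=\frac12f''+(\gamma-\frac12)zf'$. Taylor's formula and (7.1) give
$$\mathbb EF(r+1,x+\zeta)-F(r,x)=\frac{F(r,x)}r\left(g-\eta+\frac{\mathcal Af(z)}{f(z)}+O(\theta+r^{-1/2})\right).$$
It suffices to find $f$ with $\mathcal Af\le-(g-\eta/2)f$, and then to take $\theta$ small and $r_0$ large.

(a) Let $f_0=e^{-gz^2}$ and $f_1=(1+z^2)^{-1/2}$. Then $\mathcal Af_0=-gf_0$, and $\mathcal Af_1/f_1\to-g$ as $|z|\to\infty$. So $f_1$ satisfies the required inequality outside a compact set, and on that set $f_0$ satisfies it with a uniform margin. Thus $f=f_0+af_1$ works for small $a$. It satisfies (7.1) and $f\asymp(1+|z|)^{-1}$.

(b) Let $f=y^b$, where $y=\max(z+2a,0)$ and $0<b<1$. Then (7.1) holds for $z\ge-3a/2$. For large $r$, this range contains every step that starts from $z\ge-a$. There,
$$\frac{\mathcal Af}f=-bg+\frac{2abg}y-\frac{b(1-b)}{2y^2}\le-bg+\frac{2a^2bg^2}{1-b}.$$
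Choose $b$ close to $1$ and then $a$ small. The bounds on $F$ follow from $a^b\le f(z)\le C(1+|z|)$ for $z\ge-a$. ∎
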